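\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\br}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\intdom}{int\,dom}

\begin{document}
\title{Short Proofs for the Bregman Douglas-Rachford Splitting Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give short proofs of the two principal theorems of Ma, Xiao and Zhao on the Bregman Douglas-Rachford splitting (BDRS) method: its equivalence to a Bregman ADMM, and its sublinear convergence for nonsmooth convex minimization. Both are read off from three linear relations among the mirror images of the iterates. For convergence, we observe that the new iterate is a single subgradient step away from each of the two resolvent points. One estimate and one use of the three-point identity then suffice. We also correct a step-size index in the equivalence, which matters only when the step size varies.
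\end{abstract}

\section{Introduction}

The Douglas-Rachford splitting method (DRS) \cite{DR,LM} is a classical algorithm for the inclusion problem
\begin{equation}\label{inclusion}
\mbox{find } x\in\br^m \mbox{ such that } 0\in A(x)+B(x),
\end{equation}
where $A$ and $B$ are monotone operators. Ma, Xiao and Zhao \cite{MXZ} extended it to the geometry of a Legendre function $h$. With the Bregman resolvent $J_T^h:=(\nabla h+T)^{-1}\circ\nabla h$ of \cite{Eckstein} and step sizes $\gamma_k>0$, their method BDRS iterates, for $k\ge1$,
\begin{subequations}\label{BDRS}
\begin{align}
x^k &:= J^h_{\gamma_kB}(z^k), \label{BDRS-1}\\
y^k &:= J^h_{\gamma_kA}\big(\nabla h^*(2\nabla h(x^k)-\nabla h(z^k))\big), \label{BDRS-2}\\
z^{k+1} &:= \nabla h^*\big(\nabla h(z^k)-\nabla h(x^k)+\nabla h(y^k)\big). \label{BDRS-3}
\end{align}
\end{subequations}
An earlier method of Niwa and Kleijn \cite{NK} uses the same resolvents but reflects in the primal space. Recent work on \eqref{BDRS} has concentrated on optimal transport and matrix scaling \cite{HT,Lemley,XM}.

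Two principal results on BDRS are proved in \cite{MXZ}. The first, Theorem 3.1 there, identifies BDRS on a dual problem with a Bregman alternating direction method of multipliers (ADMM). Its proof dualizes each subproblem by a minimax exchange, and then reorders and reduces a recursion in five variables. The Euclidean case is due to Gabay \cite{Gabay}; see also \cite{CCDL,MZ}. That case can be proved by comparing optimality conditions, as in \cite[Section 2.3]{XFG}, and we borrow this idea.

The second, Theorem B.1 there, gives a sublinear rate when $A$ and $B$ are bounded subdifferentials. Its proof cuts an iteration into five steps. It combines two proximal inequalities, two mirror descent inequalities and two three-point identities, and absorbs the errors into the remaining Bregman distances by four applications of Young's inequality. The closest predecessor of our proof is the Euclidean analysis of Lin, Rosasco, Villa and Zhou \cite[Theorem 3.6]{LRVZ}. They treat an iteration as one subgradient step and expand a squared distance about the old iterate $z^k$. This leaves a quadratic term and two different error terms to estimate.

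{\bf Our contributions.} We reprove both results, using only textbook convex analysis.
\begin{enumerate}[(i)]
\item We obtain the equivalence with Bregman ADMM by a substitution, without a minimax exchange. Our statement covers arbitrary step sizes.
\item We prove the convergence theorem by working at the \emph{new} iterate $z^{k+1}$. There the two error terms have the same form, and the remaining Bregman distance has the right sign and is discarded. No intermediate step is analyzed and nothing has to be absorbed. In the Euclidean case this also shortens the argument of \cite{LRVZ} and halves the constant in its one-step inequality.
\end{enumerate}

{\bf Organization.} Section \ref{sec:prelim} collects the facts we need. Section \ref{sec:BDRS} writes BDRS in the mirror space and proves the equivalence. Section \ref{sec:conv} proves convergence, and Section \ref{sec:end} concludes. The appendix treats a variant of the iteration and the last iterate.

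\section{Preliminaries}\label{sec:prelim}

Throughout, $f$ and $g$ are proper closed convex functions, and $h$ is a Legendre function on $\br^m$: it is proper, closed, convex, essentially smooth, and strictly convex on $\X:=\intdom h$. Then $h^*$ is Legendre, and $\nabla h:\X\to\intdom h^*$ is a bijection with inverse $\nabla h^*$ \cite[Theorem 26.5]{Rock}. In particular, $\mathrm{im}(\nabla h^*)=\X$. We abbreviate
\[
\hat x:=\nabla h(x),\qquad D_h(x,z):=h(x)-h(z)-\langle\hat z,x-z\rangle\ge0 .
\]
Expanding the definition gives the three-point identity \cite{CT}: for $x\in\dom h$ and $z,z'\in\X$,
\begin{equation}\label{three}
\langle \hat z-\hat z',z'-x\rangle=D_h(x,z)-D_h(x,z')-D_h(z',z).
\end{equation}

We also use the first-order optimality condition. If $\psi$ is convex, finite near $u$ and differentiable at $u$, and $\gamma>0$, then
\begin{equation}\label{fermat}
u\in\argmin\,(\gamma f+\psi)\iff -\nabla\psi(u)/\gamma\in\partial f(u)\iff u\in\partial f^*(-\nabla\psi(u)/\gamma).
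\end{equation}
As usual, a minimizer is required to have a finite value. The second equivalence is the rule $(\partial f)^{-1}=\partial f^*$ \cite[Theorem 23.5]{Rock}.

\section{Bregman Douglas-Rachford Splitting in the Mirror Space}\label{sec:BDRS}

BDRS says exactly that there are $p^k\in A(y^k)$ and $q^k\in B(x^k)$ with
\begin{subequations}\label{mirror}
\begin{align}
\hat x^k &= \hat z^k-\gamma_kq^k, \label{m1}\\
\hat z^{k+1} &= \hat x^k-\gamma_kp^k, \label{m2}\\
\hat y^k &= \hat z^{k+1}-\gamma_kq^k. \label{m3}
\end{align}
\end{subequations}
Indeed, \eqref{BDRS-1} is \eqref{m1}, and given this, \eqref{BDRS-3} is \eqref{m3}. Step \eqref{BDRS-2} reads $\gamma_kp^k=2\hat x^k-\hat z^k-\hat y^k$, and the right side equals $\hat x^k-\hat z^{k+1}$ by \eqref{BDRS-3}. Relations of this kind are standard for the Euclidean DRS \cite{DY,LRVZ}.

By a \emph{run} of BDRS we mean a solution of \eqref{mirror} for all $k\ge1$, with $x^k,y^k\in\X$ and $\hat z^k\in\br^m$. Every well-defined sequence \eqref{BDRS} is a run. Conversely, a run satisfies \eqref{BDRS} whenever $\nabla h^*$ is defined at $\hat z^k$ and $2\hat x^k-\hat z^k$ for all $k$.

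\subsection{Equivalence with Bregman ADMM}

Consider the convex problem
\begin{equation}\label{primal}
\min_{u,v}\ f(u)+g(v)\quad\mbox{s.t.}\quad Mu+Nv=b .
\end{equation}
The associated dual inclusion is \eqref{inclusion} with
\begin{equation}\label{AB}
A(w)=-M\partial f^*(-M^\top w),\qquad B(w)=b-N\partial g^*(-N^\top w).
\end{equation}
Starting from $v^0$ and $w^1\in\X$, the Bregman ADMM for \eqref{primal} iterates
\begin{subequations}\label{ADMM}
\begin{align}
u^k &\in\argmin_u\ \gamma_kf(u)+h^*\big(\hat w^k+\gamma_kMu+\gamma_k(Nv^{k-1}-b)\big), \label{A1}\\
v^k &\in\argmin_v\ \gamma_{k+1}g(v)+h^*\big(\hat w^k+\gamma_kMu^k+\gamma_{k+1}(Nv-b)\big), \label{A2}\\
\hat w^{k+1} &=\hat w^k+\gamma_kMu^k+\gamma_{k+1}(Nv^k-b). \label{A3}
\end{align}
\end{subequations}
For a constant step size this is \cite[(3.5)]{MXZ}; for variable step sizes see Remark \ref{rem:steps}. In a run of \eqref{ADMM}, the arguments of $h^*$ at the minimizers are understood to lie in $\intdom h^*$. This is also implicit in \cite{MXZ}, where $\nabla h^*$ is evaluated at both. It is automatic if $\dom h^*$ is open, as it is for quadratics and for the Boltzmann-Shannon and Burg entropies.

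\begin{theorem}\label{thm:equiv}
BDRS for the operators \eqref{AB} is equivalent to the Bregman ADMM \eqref{ADMM}. More precisely, the substitution
\begin{equation}\label{subst}
x^k=w^k,\qquad \hat z^k=\hat w^k-\gamma_k(Nv^{k-1}-b),\qquad \hat y^k=\hat w^k+\gamma_k(Mu^k+Nv^{k-1}-b)
\end{equation}
maps the runs of \eqref{ADMM} with $v^0\in\partial g^*(-N^\top w^1)$ onto the runs of BDRS.
\end{theorem}

\begin{proof}
The conditions $p^k\in A(y^k)$ and $q^k\in B(x^k)$ mean that $p^k=-Mu^k$ and $q^k=b-Nv^{k-1}$ for some
\begin{equation}\label{incl}
u^k\in\partial f^*(-M^\top y^k),\qquad v^{k-1}\in\partial g^*(-N^\top x^k).
\end{equation}
The linear equations \eqref{mirror}, taken for all $k\ge1$, are equivalent to
\[
\hat z^k=\hat x^k+\gamma_kq^k,\qquad \hat y^k=\hat x^k-\gamma_k(p^k+q^k),\qquad \hat x^{k+1}=\hat x^k-\gamma_kp^k-\gamma_{k+1}q^{k+1}.
\]
With $w^k=x^k$, these are \eqref{subst} and \eqref{A3}. When they hold, the arguments of $h^*$ in \eqref{A1} at $u^k$ and in \eqref{A2} at $v^k$ are $\hat y^k$ and $\hat x^{k+1}$. The two penalty terms therefore have gradients $\gamma_kM^\top y^k$ and $\gamma_{k+1}N^\top x^{k+1}$. By \eqref{fermat}, the minimizations \eqref{A1} and \eqref{A2} are equivalent to the inclusions \eqref{incl} for $u^k$ and $v^k$, $k\ge1$. The remaining inclusion is the condition on $v^0$.
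\end{proof}

The condition on $v^0$ loses nothing. From any start, \eqref{fermat} gives $v^1\in\partial g^*(-N^\top w^2)$, so the theorem applies from the second iteration on.

\begin{remark}\label{rem:steps}
In \cite[(3.5)]{MXZ}, $\gamma_k$ stands in place of $\gamma_{k+1}$. The proof above, applied to one iteration with $\gamma_{k+1}$ replaced by $\gamma_k$, identifies that iteration with the BDRS updates of $y^k,z^{k+1},x^{k+1}$, all with step $\gamma_k$. This is what the computation in \cite{MXZ} establishes. To chain such iterations, one must multiply $\hat z^{k+1}-\hat x^{k+1}$ by $\gamma_{k+1}/\gamma_k$ between them, as Lorenz and Tran-Dinh \cite{LT} do in the Euclidean case.

Either this rescaling or the shift of index in \eqref{ADMM} is needed. Take $m=1$, $M=N=1$, $b=0$, $h(t)=g(t)=t^2/2$, and let $f$ be the indicator function of $\{1\}$. Then \cite[(3.5)]{MXZ} has the constant run $(u,v,w)=(1,-1,1)$ for all step sizes. BDRS gives $(1+\gamma_{k+1})x^{k+1}=x^k+\gamma_k$, so $x^k\equiv1$ is possible only for constant $\gamma_k$.
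\end{remark}

\subsection{Connection to the Exponential Multiplier Method}

Let $h(x)=\sum_jx_j(\log x_j-1)$ and let the step size be constant. Since $h^*(\hat w+r)=\sum_jw_je^{r_j}$, the iteration \eqref{ADMM} is the alternating direction exponential multiplier method of \cite{MXZ} for the constraint $Mu+Nv\le b$. Passing to this constraint adds the normal cone of $\br^m_+$ to the operators \eqref{AB}. That cone is $\{0\}$ on $\X$, so \eqref{mirror} is unchanged. Hence Theorem \ref{thm:equiv} also contains \cite[Theorem 3.3]{MXZ}.

\section{Convergence of BDRS}\label{sec:conv}

We now apply BDRS with $A=\partial f$ and $B=\partial g$ to
\[
\min_{x\in\dom h}\ F(x):=f(x)+g(x).
\]
The assumptions below are symmetric in $f$ and $g$, so the order of the two resolvents is immaterial. Let $\|\cdot\|$ be any norm, with dual norm $\|\cdot\|_*$.

\begin{theorem}\label{thm:conv}
Assume that $\X\subset\dom f\cap\dom g$, that all subgradients of $f$ and $g$ at points of $\X$ have dual norm at most $G$, and that $\nabla h^*$ is $L$-Lipschitz, i.e., $\|x-y\|\le L\|\hat x-\hat y\|_*$ on $\X$. Then, for all $x\in\dom h$ and $K\ge1$, the iterates \eqref{BDRS} satisfy
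\begin{equation}\label{rate}
\min_{1\le k\le K}F(z^{k+1})-F(x)\le\frac{D_h(x,z^1)+4LG^2\sum_{k=1}^K\gamma_k^2}{\sum_{k=1}^K\gamma_k}.
\end{equation}
For $\gamma_k=1/\sqrt k$, the right side is at most $\big(D_h(x,z^1)+4LG^2(1+\log K)\big)/\sqrt K$.
\end{theorem}

\begin{proof}
We may assume $F(x)<\infty$. Since $\X$ is open, $f$ and $g$ have subgradients throughout $\X$, and so they are $G$-Lipschitz there. By \eqref{m2} and \eqref{m3}, both $x^k$ and $y^k$ lie within distance $LG\gamma_k$ of $z^{k+1}$. As $p^k\in\partial f(y^k)$,
\begin{equation}\label{transport}
f(z^{k+1})-f(x)\le G\|z^{k+1}-y^k\|+\langle p^k,y^k-x\rangle\le\langle p^k,z^{k+1}-x\rangle+2LG^2\gamma_k .
\end{equation}
The same holds with $(g,q^k,x^k)$ in place of $(f,p^k,y^k)$. Add the two inequalities and multiply by $\gamma_k$. Since $\gamma_k(p^k+q^k)=\hat z^k-\hat z^{k+1}$ by \eqref{m1} and \eqref{m2}, the identity \eqref{three} gives
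\begin{equation}\label{onestep}
\gamma_k\big(F(z^{k+1})-F(x)\big)\le D_h(x,z^k)-D_h(x,z^{k+1})+4LG^2\gamma_k^2 .
\end{equation}
Summing over $k$ proves \eqref{rate}. Finally, $\sum_{k\le K}1/k\le1+\log K$ and $\sum_{k\le K}1/\sqrt k\ge\sqrt K$.
\end{proof}

Taking the $\ell_1$ norm and a minimizer $x=x^*$ gives \cite[Theorem B.1]{MXZ}, for the same sequence and with the same rate. That theorem also assumes strong convexity of $h$, which we do not need separately. If $h$ is $\sigma$-strongly convex on $\X$, then $\sigma\|x-y\|^2\le\langle\hat x-\hat y,x-y\rangle$ shows that $L=1/\sigma$ is admissible, and our constant becomes $4G^2/\sigma$.

Inequality \eqref{transport} is the classical transportation of a subgradient to a nearby point \cite[Chapter XI]{HUL}. It shows that $(\hat z^k-\hat z^{k+1})/\gamma_k$ is an $\varepsilon$-subgradient of $F$ at $z^{k+1}$, with $\varepsilon=4LG^2\gamma_k$. Thus BDRS is here an inexact Bregman proximal point method for $F$, and our last step is the usual telescoping argument for such methods \cite{CT,Kiwiel}.

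\begin{remark}
The theorem includes the model case of \cite[Remark A.3]{MXZ}, where $h$ is the entropy restricted to the simplex and $\nabla h^*$ is the softmax map. This $h$ is Legendre on the hyperplane $\{\mathbf 1^\top x=1\}$, which after a translation we take as the ambient space, with the $\ell_1$ norm. Gradients are then defined modulo $\mathbf 1$. Softmax ignores multiples of $\mathbf 1$, so the iterates are the same. The bound $G$ also passes to the hyperplane. Indeed, the range of $\partial f$ contains the relative interior of $\dom f^*$, so the assumption $\|\partial f\|_\infty\le G$ of \cite{MXZ} makes $f=f^{**}$ a supremum of $G$-Lipschitz affine functions. The same applies to $g$.
\end{remark}

\begin{remark}
Under the assumptions of Theorem \ref{thm:conv}, BDRS is well defined from every $z^1\in\X$. A Lipschitz gradient cannot blow up at a boundary point, so essential smoothness makes $h^*$ finite everywhere. Hence $h$ grows superlinearly, and $\gamma f+h-\langle\theta,\cdot\rangle$ has a minimizer for every $\theta$. By the subdifferential sum rule, it lies in $\X$ and solves $\theta\in\hat x+\gamma\partial f(x)$. Strict convexity makes this solution unique. The same applies to $g$.
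\end{remark}

\section{Concluding Remarks}\label{sec:end}

We derived the ADMM interpretation and the sublinear rate of BDRS from the three relations \eqref{mirror}. As in \cite{MXZ}, the convergence theorem requires bounded subgradients and does not cover optimal transport. For that problem, BDRS with a constant step size can fail to converge. See Lemley \cite{Lemley} for an account of Ma's counterexample and for smaller ones.

\appendix
\section{Further Convergence Results}

We keep the assumptions of Theorem \ref{thm:conv}.

\subsection{Reflections with arbitrary subgradients}

In \cite[(B.2)]{MXZ}, the two reflections are written as subgradient steps. This is BDRS when they reuse the subgradients $q\in\partial g(x^k)$ and $p\in\partial f(y^k)$ produced by the resolvents. Our proof also applies if they use other subgradients $q'$ and $p'$ at the same points. Put $\bar q=(q+q')/2\in\partial g(x^k)$ and $\bar p=(p+p')/2\in\partial f(y^k)$. The iteration becomes
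\[
\hat x^k=\hat z^k-\gamma_kq,\qquad \hat y^k=\hat z^k-\gamma_k(2\bar q+p),\qquad \hat z^{k+1}=\hat z^k-\gamma_k(\bar p+\bar q).
\]
Hence
\[
\hat x^k-\hat z^{k+1}=\gamma_k\big(\bar p+\tfrac12(q'-q)\big),\qquad \hat z^{k+1}-\hat y^k=\gamma_k\big(\bar q+\tfrac12(p-p')\big),
\]
so $x^k$ and $y^k$ lie within $2LG\gamma_k$ of $z^{k+1}$. Using $\bar p$ and $\bar q$ in \eqref{transport} gives \eqref{onestep} and \eqref{rate} with $8$ in place of $4$.

\subsection{The last iterate}

The bound in \cite{MXZ}, like \eqref{rate}, concerns the best iterate. Because \eqref{onestep} holds for every $x\in\dom h$, the tail-averaging argument of Shamir and Zhang \cite{SZ} extends it to the last iterate. This argument was applied to the Euclidean DRS in \cite{LRVZ}; we use the weighted form of \cite{Orabona}.

\begin{corollary}
For $\gamma_k=1/\sqrt k$, all $x\in\dom h$ and all $K\ge1$,
\[
F(z^{K+1})-F(x)\le\frac{D_h(x,z^1)+12LG^2(1+\log K)}{\sqrt K}.
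\]
\end{corollary}

\begin{proof}
Put $C=4LG^2$, $H=1+\log K$, and
\[
\Gamma_j=\sum_{k=j}^K\gamma_k\ge\frac{K+1-j}{\sqrt K},\qquad S_j=\frac1{\Gamma_j}\sum_{k=j}^K\gamma_kF(z^{k+1}).
\]
Summing \eqref{onestep} gives $S_1-F(x)\le(D_h(x,z^1)+CH)/\sqrt K$. For $j<K$, summing it over $j<k\le K$ with $z^{j+1}$ in place of $x$, and using $\gamma_k\le\gamma_j$, gives $S_{j+1}-F(z^{j+1})\le C\gamma_j$. Therefore
\[
S_{j+1}-S_j=\frac{\gamma_j}{\Gamma_j}\big(S_{j+1}-F(z^{j+1})\big)\le\frac{C\sqrt K}{j(K+1-j)}\le\frac{C}{\sqrt K}\Big(\frac1j+\frac1{K+1-j}\Big).
\]
Summing over $j<K$ yields $F(z^{K+1})=S_K\le S_1+2CH/\sqrt K$, which proves the claim.
\end{proof}

\end{document}
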